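\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\ev}[1]{\mathsf{#1}}
\newcommand{\done}{\hfill $\blacksquare$}
\newcommand{\Grp}{\mathfrak{G}}

\begin{document}

\title{On the State Complexity of Fortified Supervisors Against Covert Actuator Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how much memory it takes to fortify a supervisor, that is, to replace it with a deterministic finite-state supervisor that has the same closed-loop behavior and that no covert actuator attacker can defeat. We use the model of Tai, Lin and Su, in which the attacker reads the control commands and is detected when a disabled event is observed. Their procedure gives a triply exponential upper bound. For an $n$-state plant and an $m$-state supervisor that can be fortified, we show that the smallest fortified supervisor has $\Theta(m2^{n})$ states in the worst case. If every controllable event that is not attackable is observable, the worst case drops to $\Theta(m3^{n/2})$, and existence is decidable in polynomial time. In both settings, the smallest deterministic automaton encoding all the fortified supervisors has $\Theta(m3^{n})$ control states in the worst case. The lower bounds hold for every $m\geq1$, over fixed alphabets, with a single attackable event.
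\end{abstract}

\section{Introduction}

A supervisor that keeps a cyber-physical system safe may stop doing so once an attacker can alter its commands without being noticed. A designer who finds such a weakness would like to repair the supervisor without changing what the system does in normal operation. This repair is called fortification. Since the repaired supervisor has to be computed and stored, it matters how much larger than the original it must be.

Several works address resilience against covert attacks in discrete-event systems. Zhu, Lin and Su \cite{ZLS} introduced behavior-preserving repair, in a different attack model, and asked for a solution with the fewest states. Their method and that of \cite{LZS} search up to a size bound chosen by the user. Su \cite{Su} proved decidability for covert sensor attacks. The closest work is that of Tai, Lin and Su \cite{TLS}, who proved that the existence of a fortified supervisor against covert actuator attackers is decidable. They build an automaton $FNS(S)$ encoding all the fortified supervisors and extract one from it. Their bounds on size and time are triply exponential, and they ask for a cheaper synthesis procedure. This paper determines, in their model, how cheap such a procedure can be.

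Size bounds are known for problems without attacks, but they do not answer this question. Tsitsiklis \cite{Tsi} showed that partial observation can force exponentially large supervisors. In fortification, however, a supervisor realizing the desired behavior is part of the input, and may have one state. Masopust \cite{Mas} showed that the infimal prefix-closed observable superlanguage \cite{RW} of an $n$-state language has worst-case state complexity $\Theta(2^n)$. That result measures one particular language. A lower bound for fortification must hold for every fortified supervisor, including those produced by supervisor reduction \cite{SW}.

There are two difficulties. Firstly, an attack can begin at any state that the plant visits in normal operation. A plant in which too many states endanger one another therefore has no fortified supervisor at all. This restriction is strong enough to make a $2^n$ lower bound false for a large class of systems, including those with the event partition of the running example of \cite{TLS}. Secondly, to lose only a constant factor against $2^n$, a construction must use all but a constant number of plant states to store information.

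Our contributions are as follows, for an $n$-state plant and an $m$-state supervisor that can be fortified. Firstly, the worst-case size of a smallest fortified supervisor is $\Theta(m2^n)$. Secondly, it is $\Theta(m3^{n/2})$ when the controllable events that are not attackable are all observable, and existence is then decidable in polynomial time. Both upper bounds come with procedures whose running times match them up to polynomial factors. Thirdly, encoding all the fortified supervisors deterministically takes $\Theta(m3^n)$ control states in the worst case. Hence no procedure that explicitly builds $FNS(S)$ can be optimal.

We borrow several ideas. Enlarging the sets of a subset construction and counting them in a graph was used for self-verifying automata in \cite{JP}. Our counting lemma extends a bound of Ulbricht \cite{Ulb} from abstract argumentation, and its proof uses a decomposition in the style of \cite{NT}. The set system behind the $2^n$ bound is an algebraic version of Talagrand's random monotone formula \cite{Tal}, built from graphs of polynomials as in \cite{NW}.

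Section II fixes notation, Section III states the model and the problem, and Section IV explains the main idea. Sections V and VI give the upper and lower bounds, and Section VII concludes. The longer proofs are in the appendices.

\section{Preliminaries}

Let $[a:b]=\{a,\dots,b\}$. Unless stated otherwise, an automaton is finite and deterministic, with a partial transition function. Its closed and marked behaviors are $L(\cdot)$ and $L_m(\cdot)$, and $\|$ is parallel composition. For an automaton $G$ with transition function $\xi$, $En_G(q)$ is the set of events defined at $q$. For a set $B$ of states, $En_G(B)=\bigcup_{q\in B}En_G(q)$, and $\xi(B,\sigma)$ is the image of $B$ under $\sigma$.

The alphabet is partitioned as $\Sigma=\Sigma_c\dot\cup\Sigma_{uc}=\Sigma_o\dot\cup\Sigma_{uo}$, according to controllability and observability. The natural projection onto $\Sigma_o^*$ is $P$, and we call $P(s)$ the observation of $s$. The set of commands is $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$.

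A supervisor is an automaton $S=(Q_s,\Sigma,\xi_s,q_s^{init})$ in which all uncontrollable events are defined at every state and all unobservable transitions are self-loops. For $w\in L(S)\cap\Sigma_o^*$, its command after $w$ is $S(w)=En_S(\xi_s(q_s^{init},w))$.

\section{Component Models and Problem Formulation}

\subsection{Component models}

We recall the model of \cite{TLS}. The attacker observes $\Sigma_{o,a}\subseteq\Sigma$ and can enable or disable the attackable events $\Sigma_{c,a}\subseteq\Sigma_c\cap\Sigma_{o,a}$. We call the events of $\Sigma_c-\Sigma_{c,a}$ \emph{protected}, and we write $\Sigma_h=\Sigma_{c,a}\cap\Sigma_{uo}$.

\subsubsection{Plant}
The plant is $G=(Q,\Sigma,\xi,q^{init},Q_d)$. Its marker states $Q_d$ are the damage states. In the other components all states are marked.

\subsubsection{Supervisor}
The bipartite supervisor $BT(S)$ has two states $x^{com}$ and $x$ for each $x\in Q_s$, and starts at $(q_s^{init})^{com}$. The command $En_S(x)$ leads from $x^{com}$ to $x$. An event $\sigma\in En_S(x)$ is a self-loop at $x$ if it is unobservable, and leads to $\xi_s(x,\sigma)^{com}$ otherwise. The attacked version $BT(S)^A$ also has, at each $x$, self-loops for all of $\Sigma_h$. It sends each observable event outside $En_S(x)$ to a new state $q^{detect}$.

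\subsubsection{Command execution automaton}
After receiving a command $\gamma$, the automaton $CE^A$ permits events of $\gamma\cup\Sigma_{c,a}$ until an observable one occurs. It then waits for the next command.

\subsubsection{Actuator attacker}
An attacker $\mathcal A$ is an automaton over $\Sigma\cup\Gamma$. Events outside $\Sigma_{c,a}$ are defined at all its states, and it changes state only on $\Sigma_{o,a}\cup\Gamma$.

\subsection{Problem formulation}

\textbf{Definition III.1 (Fortification \cite{TLS}):} An attacker $\mathcal A$ is \emph{covert} against $S$ if $G\|CE^A\|BT(S)^A\|\mathcal A$ never reaches $q^{detect}$. It is \emph{damage-reachable} if this composition marks some string. A supervisor is \emph{resilient} if no attacker against it has both properties. A supervisor $S'$ is \emph{control equivalent} to $S$ if $L(G\|S')=L(G\|S)$, and \emph{fortified} for $S$ if it is also resilient.

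An \emph{instance} consists of a plant $G$, a non-resilient supervisor $S$ and the event sets above. It is \emph{fortifiable} if the set $\mathcal S_f$ of fortified supervisors is nonempty. We write $n=|Q|$ and $m=|Q_s|$. By \cite[Theorem VI.3]{TLS}, the automaton $FNS(S)$ generates
\[
\mathcal L_f=\bigcup_{S'\in\mathcal S_f}L(BT(S')).
\]
A \emph{history} is a string of $\mathcal L_f$ that is empty or ends in an event of $\Sigma_o$. In an automaton generating $\mathcal L_f$, the \emph{control states} are the states reached by histories.

\textbf{Definition III.2 (State complexity):} For a fortifiable instance, $\phi(G,S)$ is the least number of states of a fortified supervisor. Likewise, $\psi(G,S)$ is the least number of control states of an automaton generating $\mathcal L_f$.

By the Myhill--Nerode theorem, $\psi(G,S)$ is the number of distinct residuals $\{\eta'\mid\eta\eta'\in\mathcal L_f\}$ of histories $\eta$.

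\textbf{Problem 1:} Determine the worst-case values of $\phi$ and $\psi$ in terms of $n$ and $m$, both in general and under the condition that all protected events are observable:
\begin{equation}
\Sigma_c-\Sigma_{c,a}\subseteq\Sigma_o. \tag{O}
\end{equation}

We first remove the quantifier over attackers. Define $L^A(S')$ inductively: it contains $\varepsilon$, and it contains $s\sigma$ iff it contains $s$ and $\sigma\in S'(P(s))\cup\Sigma_h$.

\textbf{Lemma III.1:} A supervisor $S'$ is resilient iff $L_m(G)\cap L^A(S')=\varnothing$.

\emph{Proof:} Erasing the commands from a run of $BT(S')^A$ that avoids $q^{detect}$ gives a string of $L^A(S')$. So a covert, damage-reachable attacker yields a string in the intersection. Conversely, take the attacker that remembers the last command $\gamma$ and enables exactly the attackable events in $\gamma\cup\Sigma_h$. Together with $CE^A$, it permits exactly $\gamma\cup\Sigma_h$. The observable events of this set lie in $\gamma$, so the attacker is covert. It allows every string of $L(G)\cap L^A(S')$. \done

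We call the strings of $L(G\|S)$ \emph{nominal}. The \emph{nominal estimate} after $w\in\Sigma_o^*$ is
\[
B(w)=\{\xi(q^{init},s)\mid s\in L(G\|S),\ P(s)=w\}.
\]
If $S'$ is control equivalent to $S$ and $B(w)\neq\varnothing$, then $w\in L(S')$ and
\begin{equation}\label{forced}
S(w)\cap En_G(B(w))\subseteq S'(w).
\end{equation}

In all our examples, $\tau$ is unobservable and uncontrollable, $e$ is unobservable, and $\Sigma_{c,a}=\Sigma_{o,a}=\{e\}$. The one-state supervisor that disables only $e$ is denoted by $S_e$. Transitions that are not listed are undefined.

\textbf{Example III.1} For $k\geq1$, the plant $G_k$ has $2k+8$ states. They are the pairs $(i,b)\in\mathbb Z_k\times\{0,1\}$, the initial state $\iota$, the damage state $q_d$, and $\nu,\alpha_0,\alpha_1,z_0,z_1,q_{stop}$. The events of $\Delta=\{\ev{rot},\ev{set}_0,\ev{set}_1,\ev{set}_*\}$ are observable and uncontrollable. The events $\ev{act}_0,\ev{act}_1$ are observable and protected, so (O) holds. The transitions are as follows, for $b\in\{0,1\}$.
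\begin{enumerate}
\item $\iota\xrightarrow{\tau}\nu$, $\iota\xrightarrow{e}\alpha_0\xrightarrow{e}\alpha_1$ and $(0,b)\xrightarrow{e}z_b$.
\item Every event of $\Delta$ fixes $\iota$, and $\ev{rot}$ maps $(i,b)$ to $(i-1,b)$.
\item The three $\ev{set}$ events fix $(i,b)$ for $i\neq0$. Moreover, $\ev{set}_b$ maps $\nu$ to $(0,b)$, and $\ev{set}_*$ maps $\alpha_b$ to $(0,b)$.
\item $\ev{act}_b$ maps $(0,b)$ to $q_{stop}$ and $z_{1-b}$ to $q_d$.
\end{enumerate}
The string $\tau\,\ev{set}_0\,e\,\ev{act}_1$ shows that $S_e$ is not resilient.

A word $w\in\Delta^*$ operates on a cyclic register $\rho=(\rho_i)_{i\in\mathbb Z_k}$, which is initially blank. The event $\ev{set}_a$ writes $a$ in entry $0$, and $\ev{rot}$ moves entry $i$ to position $i-1$. By induction on $w$, we have $(i,b)\in B(w)$ iff $\rho_i=b$. Similarly, some string of $L(G)$ with observation $w$ reaches $(i,b)$ iff $\rho_i\in\{b,*\}$.

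\section{Main idea of the solution methodology}

Suppose that a control equivalent supervisor is in the same state after $w_1$ and $w_2$. By (\ref{forced}), it must from then on enable everything that is needed from $B(w_1)\cup B(w_2)$. Memory is required when an attack can exploit this union.

Under (O), an attack only needs one nominal string with a matching observation. Danger is then a binary relation on plant states. A safe estimate is an independent set of this relation, and the supervisor only has to remember which states the estimate endangers. There are at most $3^{n/2}$ possibilities.

Without (O), each use of a protected unobservable event in an attack can be justified by a different nominal string. We use this to make the attack run a program that tests whether given states belong to the estimate. A test of cardinality separates all estimates of one size, but there are only $O(2^n/\sqrt n)$ of these. To use about $\sqrt n$ sizes at once, we let the state of the attacked plant record the size. The program must then certify that this state is \emph{not} nominal, although it can only test positive facts. The set system of Section VI-C makes this possible.

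\section{Construction of small fortified supervisors}

\subsection{The least control equivalent supervisor}

The supervisor $S_{min}$ follows the construction of infimal observable superlanguages \cite{RW,Mas}. Its states are the pairs $(\xi_s(q_s^{init},w),B(w))$ with $B(w)\neq\varnothing$, and a state $q^{dump}$ with self-loops for $\Sigma_{uc}$ only. It starts at the pair for $\varepsilon$. At $(x,B)$ it enables $\Sigma_{uc}\cup(En_S(x)\cap En_G(B))$. An enabled observable event $\sigma$ leads from the pair for $w$ to the pair for $w\sigma$, or to $q^{dump}$ if $B(w\sigma)=\varnothing$. This successor depends only on $x$, $B$ and $\sigma$.

\textbf{Theorem V.1:} An instance is fortifiable iff $S_{min}$ is fortified. In that case $\phi(G,S)\leq m2^n$.

\emph{Proof:} If $s$ is nominal and $s\sigma\in L(G)$, then $S_{min}$ and $S$ agree on $\sigma$ after $P(s)$. Hence $S_{min}$ is control equivalent to $S$. Let $S'$ be any control equivalent supervisor. By (\ref{forced}), $S_{min}(w)\subseteq S'(w)$ whenever both are defined. Induction on strings gives $L^A(S_{min})\subseteq L^A(S')$, and Lemma III.1 applies. Finally, $S_{min}$ has at most $m(2^n-1)+1$ states. \done

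\subsection{Saturation of the estimates}

Assume (O). Then $\Sigma_{free}=\Sigma_{uc}\cup\Sigma_{uo}$ equals $\Sigma_{uc}\cup\Sigma_h$, so no supervisor can block these events under attack. Let $D$ be the set of states from which a string over $\Sigma_{free}$ reaches $Q_d$.

For $x\in Q_s$, define a digraph $H_x$ on $Q$. It has an arc $j\to i$ iff there are strings $s,t$ such that $P(s)=P(t)$, both $\xi(j,s)$ and $\xi_s(x,s)$ are defined, and $\xi(i,t)\in D$. Loops are allowed.

In a digraph, let $Out(B)$ be the set of heads of arcs whose tail is in $B$. Call $B$ \emph{independent} if $B\cap Out(B)=\varnothing$. We write $Out_x$ for $Out$ in $H_x$.

\textbf{Lemma V.1:} In a digraph on $n$ vertices, $Out(B)$ takes at most $3^{n/2}$ values as $B$ ranges over the independent sets.

\emph{Proof:} See Appendix A. \done

\textbf{Example V.1} For $(G_k,S_e)$, the strings $s=\ev{rot}^i\,\ev{act}_b$ and $t=\ev{rot}^i\,e\,\ev{act}_b$ give the arc $(i,b)\to(i,1-b)$. These arcs form $k$ disjoint cycles of length two, a digraph for which Lemma V.1 is tight.

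\textbf{Remark V.1:} A complete extension of an argumentation framework is an independent set $B$ that is determined by $Out(B)$. Thus Lemma V.1 contains the bound of \cite{Ulb} for even $n$.

For a nonempty independent set $B$ of $H_x$, let
\[
sat_x(B)=\{j\notin Out_x(B)\mid Out_x(\{j\})\subseteq Out_x(B)\}.
\]
This set contains $B$, has the same value of $Out_x$, and is independent. It depends only on $x$ and $Out_x(B)$.

The supervisor $S_{sat}$ has states of the form $(x,sat_x(B))$, and a state $q^{dump}$ as above. It starts at $(q_s^{init},sat_{q_s^{init}}(\{q^{init}\}))$. At a state $(x,B)$, it has the following transitions.
\begin{enumerate}
\item Each event of $En_S(x)\cap\Sigma_{uo}$ is a self-loop.
\item For $\sigma\in En_S(x)\cap\Sigma_o$, let $x'=\xi_s(x,\sigma)$ and
\[
B_\sigma=\{\xi(j,s\sigma)\mid j\in B,\ s\in(En_S(x)\cap\Sigma_{uo})^*\}.
\]
If $B_\sigma\neq\varnothing$, then $\sigma$ leads to $(x',sat_{x'}(B_\sigma))$. Otherwise $\sigma$ leads to $q^{dump}$ if it is uncontrollable, and is disabled if it is controllable.
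\end{enumerate}

\textbf{Theorem V.2:} Under (O), an instance is fortifiable iff $H_{q_s^{init}}$ has no loop at $q^{init}$, which is decidable in polynomial time. In that case $S_{sat}$ is well defined and fortified, and $\phi(G,S)\leq m3^{n/2}+1$.

\emph{Proof:} See Appendix B. \done

\subsection{Encoding all the fortified supervisors}

The residual of a history depends only on the state of $S$ and on two nested estimates, one nominal and one under attack. This gives the next bound, which does not need (O).

\textbf{Theorem V.3:} Every fortifiable instance satisfies $\psi(G,S)\leq m3^n$.

\emph{Proof:} See Appendix C. \done

\section{Construction of worst-case plants}

\subsection{Reduction to a one-state supervisor}

Call a set of observations of nominal strings \emph{separated} if every fortified supervisor reaches pairwise distinct states on its members.

Let $G^+$ be $G$ with two new observable events as self-loops at every state: an uncontrollable event $\ev{tick}$ and a protected event $\ev{beep}$. Let $K_m$ be the $m$-state automaton over these two events that counts $\ev{tick}$ modulo $m$ and has a $\ev{beep}$ self-loop at count $0$ only.

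\textbf{Lemma VI.1:} Suppose that $(G,S_e)$ is a fortifiable instance with a separated set $\mathcal W$. Then, for every $m\geq1$, $(G^+,S_e\|K_m)$ is a fortifiable instance and $\phi(G^+,S_e\|K_m)\geq m|\mathcal W|$.

\emph{Proof:} The new events do not move the plant. Hence $S_e\|K_m$ is not resilient, and $S'\|K_m$ is fortified whenever $S'$ is fortified for $S_e$.

Let $S''$ be fortified for $S_e\|K_m$, and consider its states after $\ev{tick}^jw$, for $j\in[0:m-1]$ and $w\in\mathcal W$. Starting $S''$ after $\ev{tick}^j$ and deleting the new events gives a fortified supervisor for $(G,S_e)$. So the states with the same $j$ are distinct. For $j\neq j'$, control equivalence requires $\ev{beep}$ to be enabled after $\ev{tick}^jw\,\ev{tick}^{m-j}$ and disabled after $\ev{tick}^{j'}w'\,\ev{tick}^{m-j}$. So states with different $j$ are also distinct. \done

\subsection{Plants with observable protected events}

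\textbf{Theorem VI.1:} For all $k,m\geq1$, the instance $(G_k^+,S_e\|K_m)$ satisfies (O), is fortifiable, and has $\phi\geq m3^k$.

\emph{Proof:} For $(G_k,S_e)$, consider the supervisor that stores the register, disables $e$, and enables $\ev{act}_b$ iff $\rho_0=b$. It is control equivalent by Example III.1. It is resilient because $z_{1-b}$ cannot be reached when $\rho_0=b$.

For each $\rho\in\{0,1,*\}^k$, choose a word in $\Delta^*$ that produces it. After any word producing $\rho$, a fortified supervisor enables $\ev{act}_b$ if $\rho_0=b$, by (\ref{forced}). If $\rho_0\neq b$, it disables $\ev{act}_b$, because $z_{1-b}$ is then reachable using only $e$ and uncontrollable events. The command therefore determines $\rho_0$, and the command after a further $\ev{rot}^i$ determines $\rho_i$. The $3^k$ chosen words are thus separated, and Lemma VI.1 applies. \done

A variant of $G_k$ with one state per register entry gives the bound for $\psi$.

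\textbf{Theorem VI.2:} For all $k,m\geq1$, there is a fortifiable instance with $k+6$ plant states, $m$ supervisor states and ten events that satisfies (O) and has $\psi\geq m3^k$, although $\phi\leq m$.

\emph{Proof:} See Appendix D. \done

\subsection{Plants with one unobservable protected event}

\subsubsection{The set system}

Let $N=2h$ be a sufficiently large even integer. By Bertrand's postulate, choose a prime $p$ with $\sqrt N/4\leq p\leq\sqrt N/2$. Put
\[
d=\lfloor(p-8)/\log_2p\rfloor,\qquad k=\lceil d\log_2p\rceil+7.
\]
Then $2\leq d<p$, $p/2\leq k\leq p$ and $2^{-8}<p^d2^{-k}\leq2^{-7}$.

The elements of $C=[0:N-1]$ are called \emph{cells}. Identify $\mathbb F_p$ with $[0:p-1]$, and identify $(x,y)\in\mathbb F_p^2$ with the cell $x+p\,((y-x^d)\bmod p)$. The plane is then $M=[0:p^2-1]$, and it contains
\[
Z=\{(x,x^d)\mid 0\leq x<k\}=[0:k-1].
\]
Let $\Grp$ be the group of the $p^d$ permutations
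\[
\pi_{a,g}(x,y)=(x+a,\ y+g(x)),
\]
where $a\in\mathbb F_p$ and $g$ is a polynomial over $\mathbb F_p$ of degree at most $d-2$. It acts as the identity on $C-M$.

The group is generated by $\pi_{1,0}$ and $\pi_{0,x^{d-2}}$. Indeed, conjugation by the first replaces $g(x)$ with $g(x+1)$ in $\pi_{0,g}$, and the iterated differences of $x^{d-2}$ have all degrees from $d-2$ to $0$.

Call $Y\subseteq C-Z$ \emph{good} if $h-k<|Y|\leq h$ and $Y$ meets $\pi Z$ for every $\pi\in\Grp-\{1\}$.

\textbf{Lemma VI.2:} The sets $\pi Y$, for $\pi\in\Grp$ and good $Y$, are pairwise distinct. There are at least $2^{N-12}$ of them.

\emph{Proof:} See Appendix E. \done

\subsubsection{The test program}

Let $r=\lceil7N/8\rceil$. Call $R=[0:r-1]$ the \emph{ring} and $C-R$ the \emph{workspace}. Note that $M\subseteq R$ and $|R-M|\geq h+1$. For $j\in Z$ and $X\subseteq R$, let $Test(j,X)$ be the statement
\[
|X|>h-j\quad\text{and}\quad X\cap\pi Z\neq\varnothing\ \text{ for all }\pi\in\Grp-\{1\}.
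\]

Consider a machine that holds a subset of $R$ and two binary stacks. Its set $\Lambda$ of ten instructions is as follows, for $i\in\{1,2\}$ and $b\in\{0,1\}$.
\begin{itemize}
\item $\ev{rot}$ subtracts $1$ modulo $r$ from every element of the subset.
\item $\ev{probe}$ changes nothing, and is executable only if the subset contains $0$.
\item $\ev{push}_{i,b}$ pushes $b$ on stack $i$.
\item $\ev{pop}_{i,b}$ pops stack $i$, and is executable only if its top symbol is $b$.
\end{itemize}
A word is \emph{executable from $X$} if it can be run from the subset $X$ and empty stacks. For $j\in Z$, let $\omega_j$ be $\ev{rot}^j$ followed by $O(\log N)$ pushes that write a self-delimiting binary code of $(h,r,p,d,k,j)$ on stack $1$.

\textbf{Lemma VI.3:} There are an automaton $\Pi$ over $\Lambda$, independent of $N$, and an integer $\kappa=O(p)$, such that the following hold for all $j\in Z$ and $X\subseteq R$.
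\begin{enumerate}
\item If $\omega_jv$ is executable from $X$ for some $v\in L_m(\Pi)$, then $Test(j,X)$ holds.
\item If $Test(j,X)$ holds, there is such a $v$ for which no stack exceeds height $\kappa$.
\end{enumerate}

\emph{Proof:} See Appendix F. \done

\subsubsection{The plant}

We give second names to distinct cells of the workspace. There is a \emph{stack cell} $[i,l,b]$ for each $i\in\{1,2\}$, $l\in[1:\kappa]$ and $b\in\{0,1\}$. There is a \emph{tree cell} $[v]$ for each prefix $v$ of a word $\omega_j$. This uses $O(\sqrt N\log N)$ cells, so the workspace is large enough.

The states of the plant $\hat G_N$ are the $N$ cells and the following states, whose number $n_0$ does not depend on $N$:
\begin{itemize}
\item $\iota_0,\dots,\iota_5$, where $\iota_0$ is initial;
\item $\nu$, $\alpha$, $\lambda$ and the \emph{port} $o$;
\item the states $\theta$ of $\Pi$, and a copy $\bar\theta$ of each;
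\item the only damage state $q_d$, and a copy $\bar q_d$.
\end{itemize}
The unobservable events are $\tau$, $e$ and a protected event $u$. Their transitions are
\begin{gather*}
\iota_i\xrightarrow{\tau}\nu\ \ (0\leq i\leq5),\qquad \iota_0\xrightarrow{e}\alpha,\qquad 0\xrightarrow{e}\lambda,\\
o\xrightarrow{u}o,\qquad\bar\theta\xrightarrow{u}\theta,\qquad\bar q_d\xrightarrow{u}q_d.
\end{gather*}
The other twenty events are observable and uncontrollable, with the following transitions.
\begin{enumerate}
\item $\ev{fill}$ maps $\iota_0,\iota_1$ to $\iota_1$, $\nu$ to $N-1$, $\alpha$ to $h-1$, and each cell $c\notin\{0,h\}$ to $c-1$.
\item $\ev a_1,\ev a_2$ map $\iota_1,\iota_2$ to $\iota_2$. They fix each cell of $Z$ and act on $C-Z$ as generators of its symmetric group.
\item $\ev b_1,\dots,\ev b_4$ map $\iota_1,\iota_2,\iota_3$ to $\iota_3$. They act on $C$ as generators of $\Grp\times\mathrm{Sym}(C-M)$.
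\item $\ev{start}$ maps $\iota_1,\iota_2,\iota_3$ to $\iota_4$ and $\nu$ to $[\varepsilon]$, and fixes each ring cell. It is undefined on the workspace.
\item $\ev{rot}$ maps each ring cell $c$ to $(c-1)\bmod r$. The event $\ev{probe}$ maps $0$ to $o$ and $\nu$ to $0$, and fixes the other ring cells. Both fix the stack cells.
\item $\ev{push}_{i,b}$ maps $\nu$ to $[i,1,b]$, and $[i,l,b']$ to $[i,l+1,b']$ for $l<\kappa$. The event $\ev{pop}_{i,b}$ maps $[i,1,b]$ to $o$, and $[i,l,b']$ to $[i,l-1,b']$ for $l>1$. Both fix the ring cells and the cells of the other stack.
\item Every $\sigma\in\Lambda$ also fixes $\iota_4$ and $\iota_5$, and maps $[v]$ to $[v\sigma]$ if that tree cell exists. For each transition $\theta\xrightarrow{\sigma}\theta'$ of $\Pi$, it maps $\theta$ to $\bar\theta'$ if $\sigma$ is a pop or $\ev{probe}$, and to $\theta'$ otherwise.
\item $\ev{go}$ maps $\iota_4$ to $\iota_5$, each $[\omega_j]$ to $o$, and $\lambda$ to $\bar\theta_0$, where $\theta_0$ is the initial state of $\Pi$. It fixes the ring cells and the stack cells.
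\item $\ev{end}$ maps $\iota_5$ to $o$, and each marker state of $\Pi$ to $\bar q_d$.
\end{enumerate}

The nominal estimate plays the role of the machine's memory, and the attacked plant plays the role of its finite control. Call the pops, $\ev{probe}$, $\ev{go}$ and $\ev{end}$ \emph{checks}. Inside the copy of $\Pi$, the plant needs $u$ after every check. This copy can be entered only by using $e$, so the port is the only nominally reachable state at which $u$ is defined. Control equivalence thus forces $u$ to be enabled exactly when the estimate contains the port.

\textbf{Proposition VI.1:} For $(\hat G_N,S_e)$, the supervisor $S_{min}$ is resilient.

\textbf{Proposition VI.2:} For $\hat G_N$, the supervisor $S_e$ is not resilient, and there is a separated set of size at least $2^{N-12}$.

\emph{Proof:} See Appendix G for both propositions. \done

\textbf{Theorem VI.3:} For all sufficiently large even $N$ and all $m\geq1$, the instance $(\hat G_N^+,S_e\|K_m)$ has $N+n_0$ plant states and $25$ events, is fortifiable, and has $\phi\geq m2^{N-12}$.

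\emph{Proof:} The supervisor $S_{min}$ is always control equivalent. Apply Lemma VI.1 with Propositions VI.1 and VI.2. \done

\subsection{Worst-case state complexity}

\textbf{Theorem VI.4:} Let $m\geq1$ and let $n$ be sufficiently large. Over the fortifiable instances with at most $n$ plant states and at most $m$ supervisor states, the maxima of $\phi$ and $\psi$ are as follows, with absolute implied constants.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $\max\phi$ & $\max\psi$\\
\hline
All instances & $\Theta(m2^n)$ & $\Theta(m3^n)$\\
Instances satisfying (O) & $\Theta(m3^{n/2})$ & $\Theta(m3^n)$\\
\hline
\end{tabular}
\end{center}
The same holds for instances with at most $25$ events, only one of which is attackable.

\emph{Proof:} The upper bounds are Theorems V.1--V.3. For the lower bounds, take $k=\lfloor n/2\rfloor-4$ in Theorem VI.1, $k=n-6$ in Theorem VI.2, and the largest even $N\leq n-n_0$ in Theorem VI.3. \done

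Building $S_{min}$ and testing it by Lemma III.1 takes time $2^n\,\mathrm{poly}(n,m,|\Sigma|)$. Under (O), building the reachable part of $S_{sat}$ takes time $3^{n/2}\,\mathrm{poly}(n,m,|\Sigma|)$. By Theorem VI.4, both are optimal up to polynomial factors among procedures that output the supervisor as an explicit automaton.

\textbf{Remark VI.1:} For $G_k$ and $\hat G_N$, each requirement of fortification can be met separately with one state. The supervisor $S_e$ is control equivalent to itself, and the supervisor that disables every controllable event is resilient. The whole cost comes from meeting both. Also, the only attackable event is unobservable, so every attacker is covert. The lower bounds therefore hold equally against actuator attackers that are not required to be covert.

\section{Conclusions}

We have determined, up to constant factors, the worst-case size of a smallest fortified supervisor and the worst-case number of control states needed to encode all of them. The first depends on whether the protected events are observable, and the second does not. These lower bounds concern explicit deterministic automata. They do not bound the time needed only to decide existence, and they do not exclude an implementation that updates the estimate online. It remains to find the smallest alphabets over which the three rates are attained.

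\appendices

\section{Proof of Lemma V.1}

Form a simple undirected graph by dropping the loops and the orientations. Call a set \emph{stable} if it spans no edge, so that every independent set of the digraph is stable. Let $\partial X$ be the set of vertices with a neighbor in $X$.

Choose a stable set $V_1$ that maximizes $|V_1|-|\partial V_1|$. Let $V_2=\partial V_1$, and let $V_3$ consist of the remaining vertices. Comparison with the empty set gives $|V_2|\leq|V_1|$.

An independent set $B$ contains no vertex with a loop, so $Out(B\cap V_1)\subseteq V_2$. Hence $Out(B)$ is the union of $Out(B\cap V_3)$, $Out(B\cap V_2)$ and $Out(B)\cap V_2$. It is therefore determined by $B\cap V_3$ and the two disjoint sets $B\cap V_2$ and $Out(B)\cap V_2$. For these two sets there are at most $3^{|V_2|}\leq3^{(|V_1|+|V_2|)/2}$ choices. It remains to show that $V_3$ has at most $3^{|V_3|/2}$ stable subsets.

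If $X\subseteq V_3$ is stable, then so is $V_1\cup X$, and the choice of $V_1$ gives $|\partial X\cap V_3|\geq|X|$. For an arbitrary $X\subseteq V_3$, the set $X_0=X-\partial X$ is stable. The sets $X-X_0$ and $\partial X_0\cap V_3$ are disjoint subsets of $\partial X\cap V_3$, so again $|\partial X\cap V_3|\geq|X|$.

By Hall's theorem, some permutation of $V_3$ maps every vertex to a neighbor. Each of its cycles has length $l\geq2$, and a stable set contains no two consecutive vertices of a cycle. The number of such subsets of a cycle is
\[
\mathrm{tr}\begin{pmatrix}1&1\\1&0\end{pmatrix}^{l}=\mu_1^l+\mu_2^l\leq(\mu_1^2+\mu_2^2)^{l/2}=3^{l/2},
\]
where $\mu_{1,2}=(1\pm\sqrt5)/2$. Multiplying over the cycles finishes the proof. \done

\section{Proof of Theorem V.2}

The arcs of all the digraphs $H_x$ can be found by a reachability computation on $Q\times Q_s\times Q$, in polynomial time.

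Suppose that $s,t$ witness a loop at $q^{init}$ in $H_{q_s^{init}}$. Choose $v\in\Sigma_{free}^*$ with $tv\in L_m(G)$. Every control equivalent $S'$ has $P(t)=P(s)\in L(S')$. Events of $\Sigma_{free}$ cannot be blocked, so $tv\in L^A(S')$. Hence no such $S'$ is resilient.

Now suppose that there is no such loop, so that $\{q^{init}\}$ is independent. In the notation of Section V-B, for $t\in\Sigma_{uo}^*$ and $i'=\xi(i,t\sigma)$ we have
\begin{equation}\label{step}
i\notin Out_x(B)\ \Longrightarrow\ i'\notin Out_{x'}(B_\sigma).
\end{equation}
Indeed, let $s',t'$ witness an arc $j'\to i'$ of $H_{x'}$, where $j'=\xi(j,s\sigma)$ as in the definition of $B_\sigma$. Then $s\sigma s',t\sigma t'$ witness the arc $j\to i$ of $H_x$.

Applying (\ref{step}) to the states $i\in B$ shows that $B_\sigma$ is independent whenever $B$ is. So $S_{sat}$ is well defined. By Lemma V.1, it has at most $m3^{n/2}+1$ states.

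Next we check control equivalence. Let $s$ be a nominal string that is empty or ends in an observable event. By induction, $s$ leads $S_{sat}$ to a state $(x,B)$ with $x=\xi_s(q_s^{init},s)$ and $\xi(q^{init},s)\in B$. Thus $S_{sat}$ permits every nominal string. Along such strings it enables only events that $S$ enables, so the two closed-loop behaviors coincide.

Finally, follow a string of $L(G)\cap L^A(S_{sat})$. Consider the initial moment, and the moments just after an observable event at which the supervisor is not at $q^{dump}$. By (\ref{step}), at each such moment the plant state lies outside $Out_x(B)$, where $(x,B)$ is the supervisor state. Since $B\neq\varnothing$, empty witnesses give $D\subseteq Out_x(B)$, so the plant state lies outside $D$. After the last such moment, only events of $\Sigma_{free}$ occur. Hence the string does not end in $Q_d$, and $S_{sat}$ is resilient. \done

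\section{Proof of Theorem V.3}

Let $\eta$ be a history with observation $w$, and let $\eta\in L(BT(S'))$ with $S'$ fortified. Consider the plant strings with observation $w$ that are empty or end in an observable event. Let $B^-$ be the set of states reached by the nominal ones, and $B^+$ the set reached by those in $L^A(S')$. The set $B^+$ depends on $S'$ only through the commands in $\eta$, and $B^-\subseteq B^+$.

The \emph{signature} of $\eta$ is $(B^-,B^+)$, together with $\xi_s(q_s^{init},w)$ if $B^-\neq\varnothing$. There are at most $m(3^n-2^n)+2^n\leq m3^n$ signatures. We show that the signature determines the residual.

Let $\eta_1,\eta_2$ have the same signature, and observations $w_1,w_2$. Suppose that $\eta_1\in L(BT(S_1))$ and $\eta_2\eta'\in L(BT(S_2))$, with $S_1,S_2$ fortified. Let $S_3$ act as $S_1$, except that once it has observed $w_1$ it continues as $S_2$ does after $w_2$. This is a finite-state supervisor, and $\eta_1\eta'\in L(BT(S_3))$.

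Suppose that $S_3$ is not fortified. Then there is either a string $s\in L_m(G)\cap L^A(S_3)$, or a nominal string $s\in L(S_3)$ after which $S_3$ and $S$ disagree on an event that is possible in $G$. If $w_1$ is not a prefix of $P(s)$, then $S_1$ has the same defect. Otherwise, the shortest prefix of $s$ with observation $w_1$ reaches a state of $B^+$ in the first case, and of $B^-$ in the second. Replace this prefix with a string of the same kind that has observation $w_2$ and reaches the same state. This gives the same defect for $S_2$. Both alternatives are impossible, so $\eta_1\eta'\in\mathcal L_f$. By symmetry the residuals are equal. \done

\section{Proof of Theorem VI.2}

The plant $G'_k$ has the events of $G_k$. Its states are the elements of $\mathbb Z_k$, the initial state $\iota$, the damage state $q_d$, and $\nu,\alpha,z,q_{stop}$. Its transitions are as follows.
\begin{enumerate}
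\item $\iota\xrightarrow{\tau}\nu$, $\iota\xrightarrow{e}\alpha$ and $0\xrightarrow{e}z$.
\item Every event of $\Delta$ fixes $\iota$, and $\ev{rot}$ maps $i\in\mathbb Z_k$ to $i-1$.
\item The three $\ev{set}$ events fix each $i\neq0$. Moreover, $\ev{set}_1$ maps $\nu$ to $0$, and $\ev{set}_*$ maps $\alpha$ to $0$.
\item $\ev{act}_1$ maps $0$ to $q_{stop}$, and $\ev{act}_0$ maps $z$ to $q_d$.
\end{enumerate}
Take the instance $((G'_k)^+,S_e\|K_m)$. Its supervisor is not resilient, because of the string $\tau\,\ev{set}_1\,e\,\ev{act}_0$. Disabling $\ev{act}_0$ at all its states gives a fortified supervisor $S^\circ$ with $m$ states.

Let $w\in(\Delta\cup\{\ev{tick}\})^*$ produce the register $\rho\in\{0,1,*\}^k$ and the count $j\in\mathbb Z_m$. With this observation, state $0$ is reached nominally iff $\rho_0=1$, and $z$ is reached under attack iff $\rho_0\neq0$. So the command of a fortified supervisor after $w$
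\begin{itemize}
\item omits $e$, and contains $\ev{beep}$ iff $j=0$;
\item contains $\ev{act}_1$ if $\rho_0=1$;
\item omits $\ev{act}_0$ if $\rho_0\neq0$.
\end{itemize}
Conversely, $S^\circ$ stays fortified if its command at the single observation $w$ is replaced with any command meeting these conditions.

Let $\eta_w$ be the history obtained by inserting the commands of $S^\circ$ into $w$. The number of commands that can follow $\eta_w$ in $\mathcal L_f$ is then $4$, $2$ or $1$, according as $\rho_0$ is $0$, $*$ or $1$.

Choose one word $w$ for each pair $(\rho,j)$. Two of the histories $\eta_w$ with different counts have different residuals: continue with ticks until only one of them admits a command containing $\ev{beep}$. If the counts agree and the registers differ in entry $i$, continue both with $\ev{rot}^i$ under the commands of $S^\circ$. The numbers of possible next commands then differ. Hence there are at least $m3^k$ residuals. \done

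\section{Proof of Lemma VI.2}

For good $Y$, the set $\pi Y$ is disjoint from $\pi'Z$ iff $\pi'=\pi$. So $\pi Y$ determines $\pi$, and hence $Y$.

The permutation $\pi_{a,g}$ maps the graph of $x^d$ onto the graph of $(x-a)^d+g(x-a)$. The coefficient of $x^{d-1}$ in this polynomial is $-da$, and $d<p$. Thus distinct elements of $\Grp$ give distinct monic polynomials of degree $d$.

Let $T\subseteq Z$. If $\pi\neq1$ and $T\subseteq\pi Z$, then the polynomial of $\pi$ minus $x^d$ is nonzero, has degree less than $d$, and has $|T|$ prescribed roots. There are at most $p^{d-|T|}$ such $\pi$, and none if $|T|\geq d$. Summing over $T$ gives
\[
\sum_{\pi\neq1}2^{|Z\cap\pi Z|}\leq p^d(1+1/p)^k<3p^d.
\]

Choose $Y\subseteq C-Z$ uniformly at random. It misses $\pi Z$ with probability $2^{|Z\cap\pi Z|-k}$. So the probability that it misses $\pi Z$ for some $\pi\neq1$ is less than $3p^d2^{-k}\leq3/128$.

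The size $|Y|$ is binomial, with mean $h-k/2$ and standard deviation at most $\sqrt N/2$. Moreover, $k/2\geq\sqrt N/16$. A standard normal variable lies in $(-1/8,1/8)$ with probability greater than $0.099$. By the central limit theorem, $h-k<|Y|\leq h$ therefore has probability at least $0.09$ for large $N$.

Hence $Y$ is good with probability at least $0.09-3/128>2^{-4}$. The number of pairs $(\pi,Y)$ is at least $p^d2^{N-k-4}>2^{N-12}$. \done

\section{Proof of Lemma VI.3}

Consider a nondeterministic Turing machine with input $(h,r,p,d,k,j)$ that can also issue $\ev{rot}$ and $\ev{probe}$. It stores the total number of rotations modulo $r$, which is initially $j$. It can therefore rotate any chosen cell $c\in R$ to position $0$ and probe it. The probe is executable iff $c\in X$.

The machine first guesses $h-j+1$ ring cells in strictly increasing order and probes each, storing only a counter and the last cell. It then enumerates the pairs $(a,g)\neq(0,0)$. For each pair it guesses $x\in[0:k-1]$ and probes the cell $\pi_{a,g}(x,x^d)$. Then it accepts. An accepting run with all probes executable exists iff $Test(j,X)$ holds. The space used is $O(d\log p+\log N)=O(p)$.

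Simulate the tape by two stacks in the standard way \cite{HU}, with end markers and fixed-length binary codes for the tape symbols. A symbol is read by guessing it and popping its code, so a wrong guess is not executable. The stack heights are linear in the space used. The finite control of the simulation is a nondeterministic automaton over $\Lambda$ that does not depend on $N$. Let $\Pi$ be a deterministic automaton marking the same language. \done

\section{Proofs of Propositions VI.1 and VI.2}

For a set $E$ of states of $\hat G_N$ and an observable event $\sigma$, let $E\cdot\sigma$ be $\xi(E,\sigma)$, with $\nu$ added if this set contains some $\iota_i$. Extend the operation to words. It commutes with unions. The only unobservable transitions in nominal strings are the $\tau$-transitions and the loop at $o$, so $B(wv)=B(w)\cdot v$.

Let $E$ consist of some cells, $\nu$, and one of $\iota_1,\iota_2,\iota_3$. Let
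\begin{equation}\label{word}
v=\ev{start}\,v_1\,\ev{go}\,v_2\,\ev{end},\qquad v_1,v_2\in\Lambda^*.
\end{equation}
Say that $v$ \emph{passes from $E$} if $o\in E\cdot v'$ for every prefix $v'$ of $v$ that contains $\ev{go}$ and ends in a check.

\textbf{Claim:} If $v$ passes from $E$, then $v_1=\omega_j$ for some $j\in Z$, and $v_1v_2$ is executable from $E\cap R$. The converse holds if the execution keeps both stacks within height $\kappa$.

\emph{Proof of the claim:} Until $\ev{end}$, the current set contains some $\iota_i$, and hence $\nu$. After $\ev{start}$, its cells are $E\cap R$ and $[\varepsilon]$. After $v_1$, its only possible tree cell is $[v_1]$. No observable event is defined at $o$. So $\ev{go}$ puts $o$ in the set iff $v_1$ is some $\omega_j$. Such a word contains no check.

As long as every check puts $o$ in the set, induction on the instructions shows that they are executable and that the following hold.
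\begin{itemize}
\item The ring cells in the set form the machine's current subset.
\item If $[i,l,b]$ is in the set, then the $l$-th symbol from the top of stack $i$ is $b$. The converse holds if height $\kappa$ has not been exceeded.
\end{itemize}
Indeed, rotations, pushes and $\ev{go}$ preserve these statements by construction. The event $\ev{pop}_{i,b}$ puts $o$ in the set iff $[i,1,b]$ was present, and it shifts the rest of that stack. The event $\ev{probe}$ puts $o$ in the set iff $0$ was present, and it restores $0$ from $\nu$. Finally, $\ev{end}$ maps $\iota_5$ to $o$. Both directions of the claim follow. \done

\emph{Proof of Proposition VI.1:} Suppose that $s\in L_m(\hat G_N)\cap L^A(S_{min})$. The supervisor $S_{min}$ enables $u$ after $w$ only if $o\in B(w)$. The string $s$ ends with $\ev{end}\,u$, so $o\in B(P(s))$. Only $\iota_5$ is mapped to $o$ by $\ev{end}$, and the states $\iota_i$ are entered only from one another. Therefore
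\[
P(s)=\ev{fill}^{\ell}\,v_a\,v_b\,v,
\]
where $\ell\geq1$, $v_a$ and $v_b$ are words over the events $\ev a_i$ and $\ev b_i$ respectively, and $v$ has the form (\ref{word}).

The run of $s$ must enter the copy of $\Pi$ through $0\xrightarrow{e}\lambda\xrightarrow{\ev{go}}\bar\theta_0$. Hence $v_2\in L_m(\Pi)$, and every check from $\ev{go}$ onward is followed by $u$ in $s$. So $v$ passes from $E=B(\ev{fill}^\ell v_av_b)$. By the claim and Lemma VI.3, $v_1=\omega_j$ for some $j\in Z$, and $Test(j,E\cap R)$ holds.

After $\ev{fill}^\ell$, the nominal estimate has $\min(\ell,h)$ cells, all in $[h:N-1]$ and thus outside $Z$. They remain outside $Z$ after $v_a$. So $E$ has at most $\ell$ cells and is disjoint from $\pi Z$, where $\pi\in\Grp$ is the action of $v_b$ on $M$. The second part of $Test$ forces $\pi=1$. Thus $v_av_b$ fixes the cell $j$.

Now trace the run of $s$ backward from cell $0$ at the end of $\omega_j$. No unobservable transition enters a cell. Pushes and $\ev{start}$ enter a ring cell only from itself, and $\ev{rot}$ enters it only from the next ring cell. So the run is at $j$ before $\ev{start}$, and hence also at $j$ after $\ev{fill}^\ell$. The only way to reach $j$ with this observation is
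\[
\iota_0\xrightarrow{e}\alpha\xrightarrow{\ev{fill}}h-1\xrightarrow{\ev{fill}}\cdots\xrightarrow{\ev{fill}}j.
\]
Hence $\ell=h-j$ and $|E\cap R|\leq h-j$, contradicting the first part of $Test$. By Lemma III.1, $S_{min}$ is resilient. \done

\emph{Proof of Proposition VI.2:} Let $\pi\in\Grp$, let $Y$ be good, and put $\ell=|Y|$ and $j=h-\ell\in Z$. Generators of a finite group also generate it as a semigroup. So we can choose a word $v_a$ over the $\ev a_i$ that maps $[N-\ell:N-1]$ onto $Y$, and a nonempty word $v_b$ over the $\ev b_i$ that acts on $C$ as $\pi$. Put $w_{\pi,Y}=\ev{fill}^\ell v_av_b$. Then
\[
B(w_{\pi,Y})=\pi Y\cup\{\iota_3,\nu\},\qquad\xi(\iota_0,e\,w_{\pi,Y})=\pi(j).
\]
By Lemma VI.2, there are at least $2^{N-12}$ such words, with pairwise distinct estimates.

Suppose that a control equivalent supervisor $S'$ reaches the same state on two of them, $w_1=w_{\pi,Y}$ and $w_2=w_{\pi',Y'}$. After exchanging them if necessary, there is a cell $c\in\pi'Y'-\pi Y$. Let $j=h-|Y|$. Choose a word $v_0$ over the $\ev b_i$ that acts on $M$ as $\pi^{-1}$ and moves $(\pi Y\cup\{c\})-M$ into $R-M$. This is possible because $|R-M|\geq h+1$.

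Let $E=B(w_1v_0)\cup B(w_2v_0)$. The set $E\cap R$ has at least $|Y|+1$ elements and contains $Y\cap M$. Since $Y$ is good, $Test(j,E\cap R)$ holds. By Lemma VI.3 and the claim, some word $v=\ev{start}\,\omega_j\,\ev{go}\,v_2\,\ev{end}$ with $v_2\in L_m(\Pi)$ passes from $E$.

Let $v'$ be a prefix of $v$ that ends in a check. Then $o\in B(w_1v_0v')\cup B(w_2v_0v')$. By (\ref{forced}), $S'$ enables $u$ after at least one of these two observations. It is in the same state after both, so it enables $u$ after $w_1v_0v'$.

Now take the string
\[
e\;w_1\;v_0\;\ev{start}\;\omega_j\;e\;\ev{go}\;v_2\;\ev{end}
\]
and insert $u$ after every check. The result lies in $L^A(S')$. In the plant, it reaches $\pi(j)$ after $w_1$, cell $j$ after $v_0$, and cell $0$ after $\omega_j$. It then passes through $\lambda$ and the copy of $\Pi$ to $q_d$. By Lemma III.1, $S'$ is not resilient.

Hence the words $w_{\pi,Y}$ are separated. Taking $S'=S_e$, which has one state, shows that $S_e$ is not resilient. \done

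\end{document}
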